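# A Short Proof of the Advice Guarantee for Ramp-Constrained Learning-Augmented Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatch algorithm that relies on machine-learned advice needs a way back to a trusted baseline, and ramp constraints can make that return slow. Chen (2024) gave an algorithm that saves up for the return in advance, using ramp limits enlarged by a factor $1+\epsilon$. The main theorem of that work concerns a fixed affine cost on a bounded feasible box. It states that if the advice is feasible and never costs more than the baseline at any timestep, then the algorithm's total cost exceeds that of the advice by $O(\epsilon^{-3})$. We prove this theorem by one induction, which compares the algorithm's weight on the advice with an explicit clipped linear function. For the same algorithm and under the same assumptions, the argument gives the stronger bound $O(\epsilon^{-1})$. An example with four generators shows that this order cannot be improved.

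# 1 INTRODUCTION

## 1.1 Motivation

Generators can change their output only gradually. An operator who follows an untrusted advice algorithm ADV may therefore need many timesteps to return to a robust algorithm ROB, and may lose money on the way. Algorithm 2 of Chen's thesis [2] responds by following the advice only as far as its accumulated savings can pay for the worst possible return. Theorem 1 of [2] says that, for feasible advice that is never worse than ROB, the price of this caution is bounded independently of the horizon.

The algorithm's choices are defined through an optimization over all possible futures, so they are hard to track. We show that an explicit lower bound on these choices is all that the theorem requires.

## 1.2 Related Work

### Online Optimization with Ramp Constraints

Badiei et al. [1] bound the competitive difference of Averaging Fixed Horizon Control under ramp constraints. The model and algorithm studied here are due to Chen [2], whose proof of the $O(\epsilon^{-3})$ bound is the only earlier one we know of. That proof invokes 1-competitiveness with ROB, itself proved by two inductions, to keep the weight on the advice above a small constant. It then waits for the savings to pass a threshold, allows a second period for the weight to climb to 1, and estimates the size of the threshold.

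### Learning-Augmented Algorithms with Reserves

Li et al. [6] use a reservation cost to remain competitive with a trusted expert in online optimization with memory costs. Yang et al. [8] use a related reserve in online control. The function $g_t$ below plays the same role for ramp constraints.

### Online Learning

Our comparison weight comes from online learning. It is the be-the-regularized-leader rule with a quadratic regularizer, and our comparisons of sums with integrals are a one-dimensional form of the be-the-leader argument; see Kalai and Vempala [4] and Orabona [7]. Kapralov and Panigrahy [5] and Daniely and Mansour [3] keep the regret to one of two experts very small by making the weight a function of their discounted cumulative cost gap. We use a rule of this kind only in the analysis, as a lower bound for Chen's algorithm.

## 1.3 Our Contributions

We give a self-contained proof of Theorem 1 of [2] under its original assumptions: a fixed affine cost, a bounded feasible box, and feasible advice that is never costlier than ROB. The proof rests on the single inequality (2.3). It needs no threshold time, no division into phases, and no appeal to competitiveness with ROB. It also improves the bound from $O(\epsilon^{-3})$ to $O(\epsilon^{-1})$. Separately, we give a four-generator system on which the algorithm attains this order.

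## 1.4 Notation

We write $[T]=\{1,\dots,T\}$ and $y_+=\max\{y,0\}$. The $i$-th entry of a vector $x$ is $x^{(i)}$. Asymptotic notation refers to $\epsilon\to0$ with the feasible set, cost function and base ramp limit fixed, uniformly in the horizon $T$.

# 2 FOLLOWING ADVICE UNDER RAMP CONSTRAINTS

We first recall the model and algorithm of [2], proving the elementary facts about them that we need. We then prove the upper bound and show that its order is tight.

## 2.1 Model and Preliminaries

### Energy Dispatch

Feasible dispatches form a bounded box $\mathcal X\subset\mathbb R^n$, and a dispatch $x$ costs $f(x)=a^Tx+b$. Given a ramp limit $r>0$ and a resource augmentation factor $\epsilon>0$, set

$$
D=\max_{x,y\in\mathcal X}\|x-y\|_\infty,\qquad C=\max_{x,y\in\mathcal X}\big(f(x)-f(y)\big),\qquad \delta=\frac{r\epsilon}{D}.
$$

We assume $C>0$, since otherwise all feasible dispatches cost the same.

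At time $t$, ADV and ROB propose dispatches that meet the demand constraint $\mathbf 1^Tx=s_t$. Each moves by at most $r$ per timestep in the norm $\|\cdot\|_\infty$. Both stay in $\mathcal X$, which is the standing assumption for competitive differences in [2, Section 2.1].

### Learning-Augmented Setup

After seeing the two proposals, ALG chooses a weight $\lambda_t\in[0,1]$ and plays

$$
\mathsf{ALG}_t=\lambda_t\mathsf{ADV}_t+(1-\lambda_t)\mathsf{ROB}_t .
$$

All three algorithms start at the same dispatch, and we put $\lambda_0=0$. A weight is *reachable* at time $t$ if choosing it gives $\|\mathsf{ALG}_t-\mathsf{ALG}_{t-1}\|_\infty\le r(1+\epsilon)$.

Let $c_t=f(\mathsf{ROB}_t)-f(\mathsf{ADV}_t)$, so that $|c_t|\le C$. Since $f$ is affine, the savings of ALG relative to ROB through time $t$ are

$$
\Delta C_t=\sum_{j=1}^t\lambda_jc_j ,
$$

and its competitive difference with respect to ADV on a given instance is

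$$
\sum_{t=1}^T\big(f(\mathsf{ALG}_t)-f(\mathsf{ADV}_t)\big)=\sum_{t=1}^T(1-\lambda_t)c_t .
$$

The following observation is essentially Lemma 1 of [2].

**Lemma 1.** *The weights reachable at time $t$ form a closed interval, which contains every $\lambda\in[0,1]$ with $|\lambda-\lambda_{t-1}|\le\delta$.*

*Proof of Lemma 1.* Choosing $\lambda$ moves ALG by

$$
\lambda_{t-1}(\mathsf{ADV}_t-\mathsf{ADV}_{t-1})+(1-\lambda_{t-1})(\mathsf{ROB}_t-\mathsf{ROB}_{t-1})+(\lambda-\lambda_{t-1})(\mathsf{ADV}_t-\mathsf{ROB}_t).
$$

This vector is affine in $\lambda$ and has norm at most $r+|\lambda-\lambda_{t-1}|D$. □

## 2.2 Competitive Difference With Respect to the Advice

### Chen's Algorithm

Suppose that ALG holds the weight $\ell_0=\lambda$ at time $t$ and then retreats to ROB, choosing the smallest reachable weight $\ell_k$ at each time $t+k$. The most that it can lose relative to ROB during the retreat is

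$$
g_t(\lambda)=\sup\ \sum_{k=1}^{\lceil\lambda/\delta\rceil}\ell_k\,(-c_{t+k}), \tag{2.1}
$$

where the supremum is over all continuations of ADV and ROB allowed by the model. This is the function $g(\lambda,\mathsf{ADV}_t,\mathsf{ROB}_t)$ of [2]. Call $\lambda$ *affordable* at time $t$ if the savings after playing it would cover this loss, that is, if $g_t(\lambda)\le\Delta C_{t-1}+\lambda c_t$.

> **Algorithm 2 of [2].** At each time $t$, let $\lambda_t$ be the largest weight that is both reachable and affordable.

For completeness, we check that this definition makes sense. Initially $g_0(\lambda_0)=0=\Delta C_0$. As observed in [2], the smallest reachable weight $\ell$ is always affordable, because playing it begins a retreat from time $t-1$:

$$
-\ell c_t+g_t(\ell)\le g_{t-1}(\lambda_{t-1})\le\Delta C_{t-1}.
$$

Also, for a fixed continuation, $\ell_k$ is a maximum of finitely many affine functions of $\ell_{k-1}$, and it vanishes for $k\ge\lambda/\delta$. Thus $g_t$ is a supremum of continuous functions. The affordable weights therefore form a closed set, and a largest choice exists.

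### Upper Bound on the Competitive Difference

**Theorem 1.** *In the model of Section 2.1, suppose that $f(\mathsf{ADV}_t)\le f(\mathsf{ROB}_t)$ for all $t\in[T]$. Then Algorithm 2 satisfies*

$$
\sum_{t=1}^T\big(f(\mathsf{ALG}_t)-f(\mathsf{ADV}_t)\big)\le\frac{CD}{2r\epsilon}.
$$

*In particular, its competitive difference with respect to ADV is $O(\epsilon^{-1})$, and hence $O(\epsilon^{-3})$.*

The idea is that a weight which grows in proportion to the advice's cumulative lead earns enough on the way up to pay for the way down.

*Proof of Theorem 1.* Let $L=C/\delta$. By Lemma 1, a retreat from $\lambda$ has $\ell_k\le(\lambda-k\delta)_+$, so

$$
g_t(\lambda)\le C\sum_{k\ge1}(\lambda-k\delta)_+\le C\int_0^\infty(\lambda-u\delta)_+\,du=\frac{L\lambda^2}{2}. \tag{2.2}
$$

Let $h(s)=\min\{1,s/L\}$ and $S_t=c_1+\dots+c_t$, and recall that every $c_t\ge0$. We claim that

$$
\lambda_t\ \ge\ \mu_t:=h(S_t)\qquad\text{for all }t. \tag{2.3}
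$$

This holds at $t=0$. Suppose that it holds before time $t$. Since $h$ is nondecreasing and $S_t\ge L\mu_t$,

$$
\Delta C_{t-1}+\mu_tc_t\ \ge\ \sum_{j=1}^t h(S_j)\,c_j\ \ge\ \int_0^{S_t}h(s)\,ds\ \ge\ \frac{L\mu_t^2}{2},
$$

so $\mu_t$ is affordable by (2.2). Since $c_t/L\le\delta$,

$$
\mu_t\le\min\{1,\mu_{t-1}+\delta\}\le\min\{1,\lambda_{t-1}+\delta\},
$$

and the weight on the right is reachable by Lemma 1. If $\lambda_t<\mu_t$, then $\mu_t$ lies between two reachable weights and is itself reachable, contradicting the maximality of $\lambda_t$. This proves (2.3).

Finally, $1-h$ is nonnegative and nonincreasing, so

$$
\sum_{t=1}^T(1-\lambda_t)c_t\ \le\ \sum_{t=1}^T\big(1-h(S_t)\big)c_t\ \le\ \int_0^\infty\big(1-h(s)\big)\,ds\ =\ \frac L2\ =\ \frac{CD}{2r\epsilon}.\qquad\square
$$

**Remark.** The formula for $g$ in [2] does not spell out the range of continuations. We have used the standing feasibility assumption, which is also what guarantees that a retreat ends within $\lceil\lambda/\delta\rceil$ steps. The $O(\epsilon^{-3})$ conclusion does not depend on this reading.

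To see this, let the hypothetical continuations in (2.1) leave $\mathcal X$, and put $\bar c=2r\|a\|_1$ and $\delta'=r\epsilon/(D+2r)$. For $\lambda\le\delta'$, the calculation in Lemma 1 gives $\ell_1=0$, so $g_t(\lambda)=0$. For $\lambda>\delta'$, the sum has $N\le2\lambda/\delta'$ terms, with $\ell_k\le\lambda$ and, since $c_t\ge0$, with $-c_{t+k}\le k\bar c$. Hence $g_t(\lambda)\le\lambda\bar cN^2\le4\bar c\lambda^2/\delta'^2$. The proof uses only $L\ge C/\delta$ and $g_t(\lambda)\le L\lambda^2/2$, so it applies with $L=\max\{C/\delta,\,8\bar c/\delta'^2\}$. Under the hypotheses of Theorem 1, every run of this variant therefore has competitive difference $O(\epsilon^{-2})$.

### Lower Bound on the Competitive Difference

The next example is not needed for Theorem 1. It shows that the argument loses nothing in the exponent. As suggested in [2, Section 2.1], we use an oscillating demand to limit changes in the weight.

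**Proposition 1.** *Let $\mathcal X=[0,2]^4$, $r=1$ and $f(x)=x^{(4)}$. For every $\epsilon\in(0,1)$ and $T\ge1/\epsilon$, there is an instance with $c_t\ge0$ for all $t$ on which the competitive difference of Algorithm 2 with respect to ADV is at least $\frac1{2\epsilon}-2$.*

*Proof of Proposition 1.* Start all algorithms at $(0,1,1,1)$. Let $p_t=0$ for odd $t$ and $p_t=1$ for even $t$. For a sign $\sigma\in\{-1,1\}$, let $u_1=0$ and $u_t=\sigma$ for $t\ge2$. For $t\ge1$, set

$$
\mathsf{ROB}_t=(p_t,\,1+p_t,\,1,\,1),\qquad \mathsf{ADV}_t=(1+p_t,\,p_t,\,1+u_t,\,1-u_t).
$$

Both sequences stay in $\mathcal X$, obey the ramp limit and meet the demand $3+2p_t$. Moreover, $c_t=u_t$.

The first two entries of $\mathsf{ALG}_t$ are $p_t+\lambda_t$ and $1+p_t-\lambda_t$. At each time $t\ge2$, one of them moves by $1+|\lambda_t-\lambda_{t-1}|$, so reachability forces $|\lambda_t-\lambda_{t-1}|\le\epsilon$.

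The two instances agree at time 1, when there are no savings. The continuation $\sigma=-1$ shows that $g_1(\lambda)\ge\lambda-\epsilon$, so affordability forces $\lambda_1\le\epsilon$. On the instance $\sigma=1$ we therefore have $\lambda_t\le t\epsilon$ for all $t$, and

$$
\sum_{t=1}^T(1-\lambda_t)c_t\ \ge\ \sum_{t\ge2}(1-t\epsilon)_+\ \ge\ \int_0^\infty(1-s\epsilon)_+\,ds-2\ =\ \frac1{2\epsilon}-2.\qquad\square
$$

For this system Theorem 1 gives the upper bound $2/\epsilon$, so the worst case under its hypothesis is $\Theta(\epsilon^{-1})$.

Section 2.3 of [2] states an $\Omega(\epsilon^{-2})$ lower bound, obtained by letting $c_t$ grow by a constant at each of $1/\delta$ steps. This requires $C$ to be of order at least $1/\delta$, which is impossible for a fixed cost and a fixed feasible box as $\epsilon\to0$. If $C$ is of order $1/\delta$, then our bound $C/(2\delta)$ is of order $\delta^{-2}$, in agreement with that calculation.

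## 2.3 Discussion and Future Work

The proof compares the areas of two triangles. Raising the comparison weight to $\mu$ earns at least $L\mu^2/2$, and retreating from $\mu$ costs at most $L\mu^2/2$. The comparison weight is therefore always affordable, and since it rises by at most $\delta$ per step, the greedy algorithm never falls below it.

The hypothesis $c_t\ge0$ is what makes a larger weight yield larger savings. Chen [2] asks whether Algorithm 2 has a bounded competitive difference with respect to ADV when $c_t$ may change sign. Our argument does not settle that question.
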